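\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The exact step-size threshold of the proximal algorithm for weakly convex functions with a locally convex Moreau envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
Pennanen, and then Iusem, Pennanen and Svaiter, developed a local theory of the proximal point algorithm without monotonicity. Sousa Junior, Meireles, Lima and Silva carried it over to $\rho$-weakly convex functions whose Moreau envelope with parameter $\gamma$ is convex on a ball of radius $\delta$ around a stationary point. They proved local convergence for step sizes $2\gamma<\lambda<1/\rho$. We determine how far this can be improved. For $\gamma,\lambda<1/\rho$, convergence to a minimizer in the ball is guaranteed from every point of the ball if and only if $\lambda\ge\rho\gamma^2$. For each smaller step there is a planar example in which the iterates leave the ball around the unique global minimizer and converge to a worse local minimizer. We find the resulting loss of radius up to absolute constants, and its exact asymptotics at the threshold. The radius never falls below $\delta/\sqrt2$. If the function is only lower semicontinuous and bounded below, and the center is a fixed point of the proximal operator with parameter $\gamma$, the optimal radius for $\lambda\le\gamma$ is exactly $2\lambda\delta/(\lambda+\gamma)$. Finally, in the weakly convex case with a constant step $\gamma\le\lambda<1/\rho$, the worst-case complexity over the ball is exactly $\lceil\delta/\epsilon\rceil$, in place of $\mathcal O(\epsilon^{-2})$.

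\section{Introduction}

The proximal point algorithm of Martinet \cite{Martinet} and Rockafellar \cite{Rock76} was designed for monotone problems, but it converges locally under weaker conditions. Pennanen \cite{Pennanen} and Iusem, Pennanen and Svaiter \cite{IPS} showed that local maximal monotonicity of the Yosida regularization with some parameter $\gamma$ is enough, provided that the step sizes stay above $2\gamma$. For general operators the factor $2$ cannot be lowered \cite{GTHG}.

Sousa Junior, Meireles, Lima and Silva \cite{SMLS} adapted this theory to a $\rho$-weakly convex function $f$. They assume that the Moreau envelope $e_\gamma f$ is convex on a ball $B[\bar x,\delta]$ centered at a stationary point, and they keep the restriction $2\gamma<\lambda<1/\rho$ on the step size. From a smaller concentric ball, their iterates converge to a local minimizer and make a step of length at most $\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations.

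Our main objective is to find out what a lower bound on the step size is needed for. Local convexity of the envelope is essentially variational convexity, as shown by Khanh, Mordukhovich and Phat \cite{KMP}, and under that property the algorithm is known to converge from a sufficiently small neighborhood \cite{Rock19}. So the real question is the size of the neighborhood. When $\lambda<\gamma$, the envelope $e_\lambda f$ may be convex, and the iteration nonexpansive, only on a ball of radius $\lambda\delta/\gamma$ (Example \ref{ex:mcp}). Reducing to the convex case in this way gives a radius that vanishes with $\lambda$.

The true radius is much larger. Put $\theta=\rho\gamma<1$ and $t=\lambda/\gamma<1/\theta$, and let $R(\theta,t)\delta$ be the largest radius from which convergence in the ball is guaranteed. We prove in Theorems \ref{thm:conv} and \ref{thm:sharp} that
\[
R(\theta,t)=1\quad\Longleftrightarrow\quad \lambda\ge\rho\gamma^2 .
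\]
Thus the factor $2$ should be replaced by $\rho\gamma$, which is less than $1/2$ in the setting of \cite{SMLS}. Below the threshold, $1-R^2$ lies between two absolute multiples of $(\theta-t)^2/(1-t)$, and it never exceeds $\theta^2/2$. For fixed $\theta$ it is asymptotic to $(\theta-t)^2/(3(1-\theta^2))$ as $t\uparrow\theta$. The counterexamples are planar, and their envelope is even strongly convex on the ball.

Weak convexity can also be removed. Suppose that $f$ is lower semicontinuous and bounded below, $\bar x\in P_\gamma f(\bar x)$, and $e_\gamma f$ is convex on $B[\bar x,\delta]$. Theorem \ref{thm:general} shows that the optimal radius for $\lambda\le\gamma$ is then $2\lambda\delta/(\lambda+\gamma)$. We are not aware of earlier sharp radii under either set of hypotheses.

The main tool in the weakly convex case is the inequality
\begin{equation}\label{minty}
\ip{v}{x-\bar x}\ge-\frac{\rho\gamma^2}{2}\|v\|^2\qquad\text{for all }x\in B[\bar x,\delta],\ v\in\partial f(x).
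\end{equation}
This is a weak Minty condition in the sense of Diakonikolas, Daskalakis and Jordan \cite{DDJ}. Such conditions are known to give convergence of proximal methods; see \cite{EPLP,GTHG}, and \cite{BLY} for recent related work. Those papers assume the condition. We derive it, with the best constant and on the whole ball, although the convexity assumption directly concerns only the pairs with $x+\gamma v\in B[\bar x,\delta]$.

We also settle the complexity for $\gamma\le\lambda<1/\rho$. For convex functions, the analysis of G\"uler \cite{Guler} was followed by the exact bounds of Taylor, Hendrickx and Glineur \cite{THG} and of Gu and Yang \cite{GY}; a short proof by a potential function is in \cite{BT}. These results do not apply directly here, because the interpolation inequalities behind them can fail for smooth functions that are convex only on a subset, as Drori \cite{Drori} observed. Theorem \ref{thm:rate} shows that the same bounds nevertheless hold from every point of the ball.

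Section \ref{s2} fixes the notation and the assumptions. Section \ref{s3} contains the estimates for a single step. In Section \ref{s4} we prove convergence, construct the counterexamples and obtain the complexity bound. Section \ref{s5} closes with what remains open.

\section{Preliminaries}\label{s2}

We follow the notation of \cite{RW,SMLS}.

\subsection{Basic notation and the convexity assumption}

The open and closed Euclidean balls are $B(x,\delta)$ and $B[x,\delta]$, and $B:=B[0,1]$. Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, and $\partial f$ is its limiting subdifferential. For $\lambda>0$, the Moreau envelope and the proximal operator are
\[
e_\lambda f(x):=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad
P_\lambda f(x):=\argmin_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.
\]
The envelope is finite and continuous, and $P_\lambda f(x)\neq\emptyset$.

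\begin{description}
\item[\sc Assumption 1:] For some $\gamma,\delta>0$, we have $\bar x\in P_\gamma f(\bar x)$ and $e_\gamma f$ is convex on $B[\bar x,\delta]$.
\end{description}

Replacing $f$ by $x\mapsto\gamma\delta^{-2}(f(\bar x+\delta x)-f(\bar x))$, we may suppose that
\begin{equation}\label{norm}
\bar x=0,\qquad f(0)=0,\qquad \gamma=\delta=1 .
\end{equation}
A step size $\lambda$ then becomes $t=\lambda/\gamma$. All lemmas, propositions, examples and proofs use this normalization. We write $e:=e_1f$ and
\[
\phi(u):=\tfrac12\|u\|^2-e(u)=\max_y\big\{\ip uy-\tfrac12\|y\|^2-f(y)\big\}.
\]
The function $\phi$ is convex, $\phi\ge0$ (take $y=0$), and $P_1f(u)\subset\partial\phi(u)$.

The first lemma is a local form of the Baillon--Haddad theorem; compare \cite{PV}.

\begin{lemma}\label{lem:q}
Under Assumption 1, there is a continuous map $q:B\to\R^n$ with $q(u)\in P_1f(u)$ and $q(0)=0$, such that $P_1f=q=\nabla\phi$ on the interior of $B$ and
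\begin{equation}\label{firm}
\|q(u)-q(u')\|^2\le\ip{q(u)-q(u')}{u-u'}\qquad(u,u'\in B).
\end{equation}
Moreover, $f\ge e\ge0$ on $B$, and $f(z)=e(z)=0$ whenever $z\in B$ and $q(z)=z$.
\end{lemma}

\begin{proof}
On the interior of $B$, the convex functions $\phi$ and $e$ have a differentiable sum, so both are differentiable. Put $q=\nabla\phi$ there. On smaller balls, the Hessians of the mollifications of $\phi$ lie between $0$ and $I$. Their average $H$ along a segment therefore satisfies $H^2\preceq H$, which gives \eqref{firm} in the limit. Hence $q$ extends continuously to $B$, and $q(u)\in P_1f(u)$ by lower semicontinuity. Finally, $u-q(u)$ is a subgradient of $e|_B$ at $u$. So every fixed point $z$ of $q$, including $0$, minimizes $e$ on $B$ and satisfies $f(z)=e(z)$.
\end{proof}

Call a step of size $t$ from $x$ to $p$ \emph{regular} if $p=q(u)$ and $x-p=t(u-p)$ for some $u\in B$. The classical Fej\'er argument applies to such steps.

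\begin{lemma}\label{lem:regular}
Under Assumption 1, a regular step does not increase the norm. If all but finitely many steps of a sequence $\{x^k\}$ are regular, with sizes $t_k\ge t>0$, then $x^k\to x^*\in B$ and $f(x^k)\to f(x^*)=0$.
\end{lemma}

\begin{proof}
For a regular step, write $x^{k+1}=q(u^k)$ and $v^k=u^k-x^{k+1}$. If $z\in B$ and $q(z)=z$, then \eqref{firm} gives $\ip{v^k}{x^{k+1}-z}\ge0$, whence
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-t_k^2\|v^k\|^2 .
\]
Taking $z=0$ proves the first claim and shows that $v^k\to0$. A cluster point $x^*$ of $\{u^k\}$ is then a fixed point of $q$ and a cluster point of $\{x^k\}$. Taking $z=x^*$ gives $x^k\to x^*$. Finally, $f(x^{k+1})=e(u^k)-\frac12\|v^k\|^2\to e(x^*)=f(x^*)=0$.
\end{proof}

\subsection{Weak convexity}

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.

\begin{description}
\item[\sc Assumption 2:] The function $f$ is $\rho$-weakly convex on $\R^n$, and $\theta:=\rho\gamma\in(0,1)$.
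\end{description}

Under Assumption 2, the condition $\bar x\in P_\gamma f(\bar x)$ is equivalent to $0\in\partial f(\bar x)$. After the normalization \eqref{norm}, $f$ is $\theta$-weakly convex, so
\begin{equation}\label{wc}
f(y)\ge f(p)+\ip v{y-p}-\tfrac\theta2\|y-p\|^2\qquad(v\in\partial f(p),\ y\in\R^n).
\end{equation}
For $0<t<1/\theta$, the operator $P_tf=(I+t\partial f)^{-1}$ is single-valued and $(1-t\theta)^{-1}$-Lipschitz, and $e_tf$ is $C^1$; see \cite{HLO}. In particular, $q=P_1f=\nabla\phi$ is now defined on $\R^n$.

Put $K:=1/(1-\theta)$. Adding two instances of \eqref{wc} gives $\|q(w)-q(u)\|^2\le K\ip{q(w)-q(u)}{w-u}$, which is the same as $\|2(q(w)-q(u))-K(w-u)\|\le K\|w-u\|$. Likewise, \eqref{firm} gives $\|2q(u)-u\|\le\|u\|$ on $B$. By the triangle inequality,
\begin{equation}\label{twoballs}
\|2q(w)-u-K(w-u)\|\le\|u\|+K\|w-u\|\qquad(u\in B,\ w\in\R^n).
\end{equation}

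\begin{example}\label{ex:mcp}
Let $f:\R\to\R$ be even, with $f(x)=\int_0^x\max\{1-\theta s,0\}\,ds$ for $x\ge0$. Then $e(u)=u^2/2$ on $[-1,1]$, so both assumptions hold. For $t<1$, the operator $P_tf$ has slope $1/(1-t\theta)>1$ immediately to the right of $t$. Hence $P_tf$ is not nonexpansive, and $e_tf$ is not convex, on any ball around $0$ of radius greater than $t$.
\end{example}

\section{The one-step estimates}\label{s3}

This section controls the steps that are not regular. The first lemma implies \eqref{minty}.

\begin{lemma}\label{lem:key}
Suppose that Assumptions 1 and 2 hold. Let $p\in B$ and $v\in\partial f(p)$, and put
\[
r:=\|p\|,\qquad V:=\|v\|,\qquad A:=-\ip vp,\qquad E:=f(p)+A .
\]
If $A>0$, then the following hold:
\begin{description}
\item[\rm(i)] $A\le E\le\theta r^2/2$ and $r^2>1-V^2$;
\item[\rm(ii)] $\dfrac{2A}{V^2}\le\dfrac{\theta-A}{1-A}<\theta$;
\item[\rm(iii)] $2(1-\theta)E\Big(1-\dfrac{E}{\theta r^2}\Big)\le\theta(V^2-2A)$.
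\end{description}
\end{lemma}

\begin{proof}
Let $w=p+v$, so that $p=q(w)$. If $w\in B$, then \eqref{firm} with $u'=0$ gives $A\le0$. Therefore $1<\|w\|^2=r^2-2A+V^2$. The rest of (i) follows from $f(p)\ge0$ and from \eqref{wc} with $y=0$.

To prove (ii), write $\|w\|=1+s$ and apply \eqref{twoballs} with $u=w/(1+s)$. We obtain $\|2p-(1+Ks)u\|\le1+Ks$, that is,
\[
r^2\le(1+Ks)\ip pu=\frac{1+Ks}{1+s}(r^2-A).
\]
Hence $A\le r^2(K-1)s/(1+Ks)\le\theta s/(1-\theta+s)$, or $(\theta-A)s\ge(1-\theta)A$. Since $V^2=\|w\|^2-r^2+2A\ge2s+2A$, we conclude that $(\theta-A)V^2\ge2A(1-A)$.

For (iii), suppose first that $V\ge1$. Then the right side is at least $\theta(1-\theta)$, while the left side is at most $\theta(1-\theta)/2$. Now let $V<1$ and put
\[
\sigma:=\frac{E}{(K-1)r^2}=\frac{(1-\theta)E}{\theta r^2}\in\big(0,\tfrac12\big).
\]
We claim that $\|v+(1-\sigma)p\|\ge1$. Otherwise there is $\sigma'\in(0,\sigma)$ such that $v+\tau p\in B$ for $0\le\tau\le1-\sigma'$. The map $q$ is $1$-Lipschitz on $B$ and $K$-Lipschitz everywhere, so
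\[
\|p-q(v+\tau p)\|\le r\big(1-\tau+(K-1)\sigma'\big)\qquad(0\le\tau\le1).
\]
Since $\phi(v)\ge0$, it follows that
\[
\phi(w)\ge\int_0^1\ip{q(v+\tau p)}{p}\,d\tau\ge\frac{r^2}2-(K-1)\sigma'r^2>\frac{r^2}2-E .
\]
But $\phi(w)=\ip wp-r^2/2-f(p)=r^2/2-E$. This contradiction proves the claim. Squaring it and using $r\le1$, we get
\[
V^2-2A\ge\sigma r^2\Big(2-\sigma-\frac{2A}{r^2}\Big).
\]
As $A\le E$, we have $\sigma+2A/r^2\le(1+\theta)E/(\theta r^2)\le2E/(\theta r^2)$, and (iii) follows.
\end{proof}

A better choice of $u$ in \eqref{twoballs} gives the next term in (ii).

\begin{lemma}\label{lem:second}
There are $C,V_0>0$, depending only on $\theta$, such that in the setting of Lemma \ref{lem:key}, if $A>0$ and $V\le V_0$, then
\[
2A\le\theta V^2-\tfrac34\theta(1-\theta^2)V^4+CV^6 .
\]
\end{lemma}

\begin{proof}
The function $r^{-2}f(r\,\cdot)$ satisfies the same assumptions and has the subgradient $v/r$ at $p/r$. Since $1-V^2<r^2\le1$, it is enough to treat the case $r=1$.

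Put $W=V^2/2$. There is nothing to prove if $2A\le\theta V^2-V^4$, so by Lemma \ref{lem:key}(ii) we may suppose that $A=\theta W+\mathcal O(W^2)$. Let $w=p+v$, $\nu=1+2\theta$ and $d=p+\nu v$. Then
\begin{align*}
\|w\|^2&=1+2W-2A, & \ip wd&=1-(1+\nu)A+2\nu W,\\
\|d\|^2&=1-2\nu A+2\nu^2W, & \ip{p-v}{d}&=1-(\nu-1)A-2\nu W .
\end{align*}
For small $W$, the equation $\|w-sd\|^2=1$ has a root $s=(1-\theta)W+\mathcal O(W^2)>0$. Substituting this back into the equation gives
\begin{equation}\label{sexp}
2s=2W-2A+(1-\theta)(4\theta^2-5\theta-3)W^2+\mathcal O(W^3).
\end{equation}
With $u=w-sd$, inequality \eqref{twoballs} reads $\|p-v-(K-1)sd\|\le1+Ks\|d\|$. Its square is
\[
1+2A+2W-2(K-1)s+(4\theta+9\theta^2+4\theta^3)W^2\le1+2Ks+(3+6\theta+4\theta^2)W^2+\mathcal O(W^3).
\]
Inserting \eqref{sexp} and $2K-1=(1+\theta)/(1-\theta)$, we obtain
\[
2A+2W\le\frac{1+\theta}{1-\theta}(2W-2A)-6\theta(1+\theta)W^2+\mathcal O(W^3).
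\]
Equivalently, $2A\le2\theta W-3\theta(1-\theta^2)W^2+\mathcal O(W^3)$.
\end{proof}

The last estimate does not use weak convexity.

\begin{lemma}\label{lem:general}
Suppose that Assumption 1 holds. Let $0<t\le1$, $b:=2t/(1+t)$, $\|x\|<b$ and $p\in P_tf(x)$. Then either the step from $x$ to $p$ is regular, or
\[
\|p\|^2\le\|x\|^2-\tfrac13(b^2-\|x\|^2).
\]
\end{lemma}

\begin{proof}
If $t=1$, the step is regular with $u=x$. Let $t<1$, and let $u$ minimize $\frac t2\|u\|^2+(1-t)\phi(u)-\ip xu$ over $B$. Writing $q=q(u)$, the optimality condition is
\[
x=tu+(1-t)y,\qquad y=q+du,
\]
where $d\ge0$, and $\|u\|=1$ if $d>0$. Since $q\in P_1f(u)$ and $p\in P_tf(x)$,
\[
f(q)+\tfrac12\|q-u\|^2\le f(p)+\tfrac12\|p-u\|^2,\qquad
f(p)+\tfrac1{2t}\|p-x\|^2\le f(q)+\tfrac1{2t}\|q-x\|^2 .
\]
The function $z\mapsto\|z-x\|^2-t\|z-u\|^2$ differs from $(1-t)\|z-y\|^2$ by a constant. Adding the two inequalities therefore gives $\|p-y\|\le\|q-y\|=d$. If $d=0$, the step is regular.

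Suppose that $d>0$. Put $c=\ip yu$, $Y=\|y\|$ and $m=Y+d$, so that $\|p\|\le m$. The inequality $\|q\|^2\le\ip qu$ gives
\[
d\le c\le Y,\qquad (1+2d)(c-d)\ge Y^2-d^2 .
\]
Also, $t+(1-t)d\le\ip xu<b\le(1+t)/2$, so $d<1/2$. Hence $2c\ge2d+Y^2-d^2$, and
\[
\|x\|^2=t^2+(1-t)\big(2tc+(1-t)Y^2\big)\ge t^2+(1-t)\big(2td+m^2-2md+(1-t)d^2\big).
\]
Using $d^2\ge md-m^2/4$, we arrive at
\begin{equation}\label{genineq}
\|x\|^2\ge t^2+\alpha m^2+(1-t^2)\,d\,(b-m),\qquad \alpha:=1-\frac{(1+t)^2}4\le\frac34 .
\end{equation}
If $m\ge b$, then $d\le m/2$ and \eqref{genineq} give $\|x\|\ge t+(1-t)m/2\ge b$, a contradiction. Thus $m<b$. Since $t^2+\alpha b^2=b^2$, inequality \eqref{genineq} now yields
\[
b^2-\|x\|^2\le\alpha(b^2-m^2)\le\tfrac34(b^2-\|p\|^2),
\]
which is the assertion.
\end{proof}

\section{The algorithm and convergence analysis}\label{s4}

We study the following iteration, with step sizes $\lambda_k\ge\lambda>0$.

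\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}
\smallskip\hrule
\begin{description}
\item[\sc Initialization:] Take $x^0\in B[\bar x,\delta]$.
\item[\sc Iterative step:] Given $x^k$, take $x^{k+1}\in P_{\lambda_k}f(x^k)$.
\end{description}
\hrule\medskip

The two-stage method of \cite{SMLS} generates the same sequence, by \cite[Proposition 4.1]{SMLS}. We say that a run \emph{converges in the ball} if it stays in $B[\bar x,\delta]$ and converges to a point $x^*$ with $f(x^k)\to f(x^*)=f(\bar x)$. By Lemma \ref{lem:q}, such a point minimizes $f$ on the ball. We write
\[
t=\lambda/\gamma,\qquad t_k=\lambda_k/\gamma,\qquad v^k=(x^k-x^{k+1})/t_k ,
\]
and, under Assumption 2,
\[
\kappa:=\begin{cases}(\theta-t)^2/(1-t)&\text{if }t<\theta,\\ 0&\text{if }t\ge\theta,\end{cases}
\qquad D:=\min\Big\{5\kappa,\frac{\theta^2}2\Big\}.
\]
We first bound the total outward drift of a run.

\begin{proposition}\label{prop:drift}
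Suppose that Assumptions 1 and 2 hold and $t\le t_k<1/\theta$. If $x^0,\dots,x^N\in B$, then
\[
\|x^N\|^2\le\|x^0\|^2+D .
\]
As $t\uparrow\theta$, the number $D$ may be replaced by $\frac{(\theta-t)^2}{3(1-\theta^2)}+\mathcal O((\theta-t)^3)$, where the implied constant depends only on $\theta$.
\end{proposition}

\begin{proof}
Since $v^k\in\partial f(x^{k+1})$, inequality \eqref{wc} gives
\begin{equation}\label{descent}
f(x^k)-f(x^{k+1})\ge t_k(1-\theta t_k/2)\|v^k\|^2\ge\tfrac t2\|v^k\|^2 .
\end{equation}
Use the notation of Lemma \ref{lem:key} for $(p,v)=(x^{k+1},v^k)$, and put
\[
I_k:=\|x^{k+1}\|^2-\|x^k\|^2=t_k(2A-t_kV^2).
\]
Call the step \emph{outward} if $I_k>0$. For an outward step, $A>0$ and Lemma \ref{lem:key}(ii) gives
\begin{equation}\label{outward}
t\le t_k<\frac{2A}{V^2}\le\frac{\theta-A}{1-A}<\theta,\qquad\text{and hence}\qquad A<A_0:=\frac{\theta-t}{1-t}.
\end{equation}
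If there is no outward step, in particular if $t\ge\theta$, we are done. Otherwise let $\mu:=\min\{\theta,2(\theta-t)\}$. By \eqref{descent} and \eqref{outward}, each outward step satisfies
\[
I_k\le t_k(\theta-t_k)V^2\le\frac{\theta-t_k}{1-\theta t_k/2}\big(f(x^k)-f(x^{k+1})\big)\le\mu\big(f(x^k)-f(x^{k+1})\big).
\]
Let $j$ be the first outward step. From now on $p,r,V,A,E$ refer to it. Summing over the later steps and using $f(x^N)\ge0$, we get
\begin{equation}\label{total}
\|x^N\|^2-\|x^0\|^2\le I_j+\mu f(p).
\end{equation}
Since $V^2>2A/\theta$, we have $I_j\le2At_j(1-t_j/\theta)\le\mu A$. So the right side of \eqref{total} is at most $\mu E$, and $\mu E\le\theta^2/2$.

Next, insert $V^2<2A/t$ in Lemma \ref{lem:key}(iii). Because $1-A_0/\theta=t(1-\theta)/(\theta(1-t))$, the result is
\begin{equation}\label{EA}
E\Big(1-\frac E{\theta r^2}\Big)\Big(1-\frac{A_0}\theta\Big)\le A .
\end{equation}
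As $E\le\theta r^2/2$, this gives $E\le2A+EA_0/\theta\le\frac52A_0$. Hence $\mu E\le5\kappa$, which proves the first assertion.

Finally, let $\varepsilon=\theta-t\downarrow0$. We have shown that $A$, $E$ and $V^2$ are $\mathcal O(\varepsilon)$, and $r^2>1-V^2$. Thus \eqref{EA} gives $f(p)=E-A=\mathcal O(\varepsilon^2)$, so $\mu f(p)=\mathcal O(\varepsilon^3)$. By Lemma \ref{lem:second} and $t\le t_j<\theta$,
\[
I_j\le t_j\Big(\varepsilon V^2-\tfrac34\theta(1-\theta^2)V^4\Big)+\mathcal O(\varepsilon^3)\le\frac{\varepsilon^2}{3(1-\theta^2)}+\mathcal O(\varepsilon^3).
\]
The second assertion now follows from \eqref{total}.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumptions 1 and 2 hold and $0<\lambda\le\lambda_k<1/\rho$.
\begin{description}
\item[\rm(i)] If $\lambda\ge\rho\gamma^2$, then Algorithm 1 converges in the ball from every $x^0\in B[\bar x,\delta]$, and $\|x^k-\bar x\|$ is nonincreasing.
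\item[\rm(ii)] For every $\lambda$, it converges in the ball whenever $\|x^0-\bar x\|<\delta\sqrt{1-D}$. In particular, it does so whenever $\|x^0-\bar x\|\le\delta/\sqrt2$.
\end{description}
\end{theorem}

\begin{proof}
We begin with (ii). Fix the step sizes and $N$. Let $U$ be the set of $x^0\in B(0,\sqrt{1-D})$ for which $x^1,\dots,x^N\in B$. The iterates depend continuously on $x^0$, so $U$ is relatively closed. For $x^0\in U$, Proposition \ref{prop:drift} places these iterates in the interior of $B$, so $U$ is also open. Since $0\in U$, the set $U$ is the whole ball $B(0,\sqrt{1-D})$. Consequently,
\[
\sup_k\|x^k\|^2\le\|x^0\|^2+D<1 .
\]
By \eqref{descent}, $v^k\to0$. Hence $u^k:=x^{k+1}+v^k\in B$ for large $k$. Since $x^{k+1}=q(u^k)$, these steps are regular, and Lemma \ref{lem:regular} applies.

In case (i) we have $D=0$. By what was just proved and by continuity, each $P_{t_k}f$ maps $B$ into $B$. Lemma \ref{lem:key}(ii) then shows that $I_k<0$ unless $v^k=0$. If $v^0=0$, the sequence is constant and $q(x^0)=x^0$, so $f(x^0)=0$. Otherwise $\|x^1\|<1$, and (ii) applies from $x^1$.
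\end{proof}

We now construct the counterexamples. For $0<\eta<\theta$ and $(a,M)\in\R^2$, consider the concave paraboloid
\[
Q_{a,M}(x):=Mx_2-\frac\eta2\big((x_1-a)^2+x_2^2\big),\qquad x\in\R^2 .
\]
Given a compact set $S$ with $B\subset S\subset[-1,1]\times\R$, define
\begin{equation}\label{h}
h(x):=\max\Big\{0,\ \max_{(a,M)\in S}Q_{a,M}(x)\Big\}.
\end{equation}
This function is nonnegative, $\eta$-weakly convex and compactly supported, and it vanishes on the axis $x_2=0$. Its subdifferential is the convex hull of the gradients of the active pieces \cite[Theorem 10.31]{RW}. In particular,
\begin{equation}\label{hsub}
(0,M)\in\partial h(a,0)\ \text{ for }(a,M)\in B,\qquad v_1\le\eta\max\{1-p_1,0\}\ \text{ for }v\in\partial h(p).
\end{equation}
The graph of $h$ is a valley along the first axis, and small steps can drift along it while descending its walls. The next lemma turns any drift past the line $x_1=1$ into convergence to the wrong point.

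\begin{lemma}\label{lem:trap}
Let $0<t<\theta<1$. Suppose that the proximal iterates of $h$ with step $t$, started at $x^0$, satisfy $x^N_1>1$ for some $N$. Then there is a coercive $\theta$-weakly convex function $f:\R^2\to\R$ with the following properties.
\begin{description}
\item[\rm(i)] The origin is the unique global minimizer of $f$, and $e_1f$ is strongly convex on $B$.
\item[\rm(ii)] From every point near $x^0$, the proximal iterates of $f$ with step $t$ converge to a strict local minimizer outside $B$.
\end{description}
\end{lemma}

\begin{proof}
Choose $1<c<x_1^N$, and then $c'>c$ such that $h=0$ on $\{x_1\ge c'-1\}$. Take a coercive $g\in C^2(\R)$ with bounded second derivative such that
\[
g(s)=s^2\ \ (s\le1),\qquad g(s)\ge1\ \ (s\ge1),\qquad g'(c)=0,\qquad g'<0\text{ on }(c,c'),\qquad g'>0\text{ on }(c',\infty).
\]
Let $\psi(x)=\frac12(g(x_1)+x_2^2)$ and $f=h+\zeta\psi$, where $\zeta>0$ and $\frac\zeta2\sup|g''|\le\theta-\eta$. Then $f$ is coercive and $\theta$-weakly convex, $f(0)=0$, and $f>0$ elsewhere.

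For $u\in B$, the point $p=(u_1/(1+\zeta),0)$ satisfies $u-p\in\partial f(p)$, by \eqref{hsub}. Hence
\[
e_1f(u)=\frac{\zeta}{2(1+\zeta)}u_1^2+\frac12u_2^2\qquad(u\in B),
\]
which proves (i).

If $p=P_th(x)$, then $p=P_tf(x+t\zeta\nabla\psi(p))$. The operators $P_tf$ are Lipschitz uniformly in $\zeta$, so $P_tf\to P_th$ locally uniformly as $\zeta\to0$. Fix $\zeta$ so small that the $N$th iterate of $f$, from any point near $x^0$, lies in $H:=\{x_1>c\}$.

If $p_1\le c$ and $v\in\partial f(p)$, then \eqref{hsub} and $g'(c)=0$ give $v_1\le\theta(c-p_1)$, so $p_1+tv_1\le c$. Thus $P_tf$ maps $H$ into $H$. If $c<p_1<c'$, then $v_1<0$ for all $v\in\partial f(p)$. Hence the iterates $y^k$ of $f$ satisfy $y^{k+1}_1\ge\min\{y^k_1,c'\}$ for $k\ge N$, and all their cluster points lie in $H$. By coercivity and \eqref{descent}, the iterates are bounded and their cluster points are stationary. The only stationary point in $H$ is the strict local minimizer $(c',0)$.
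\end{proof}

For $0<\theta<1$ and $0<t<1/\theta$, let $R(\theta,t)$ be the supremum of the numbers $\beta\le1$ with the following property: for every $n$ and every $f$ satisfying Assumptions 1 and 2 with $\rho\gamma=\theta$, Algorithm 1 with $\lambda_k\equiv t\gamma$ converges in the ball from every $x^0\in B(\bar x,\beta\delta)$. We can now state the main result.

\begin{theorem}\label{thm:sharp}
Let $0<\theta<1$ and $0<t<1/\theta$. Then $R(\theta,t)=1$ if and only if $t\ge\theta$, that is, $\lambda\ge\rho\gamma^2$. For $t<\theta$,
\begin{equation}\label{order}
\frac1{400}\,\frac{(\theta-t)^2}{1-t}\le1-R(\theta,t)^2\le\min\Big\{5\,\frac{(\theta-t)^2}{1-t},\ \frac{\theta^2}2\Big\}.
\end{equation}
For fixed $\theta$, as $t\uparrow\theta$,
\begin{equation}\label{asym}
R(\theta,t)=1-\frac{(\theta-t)^2}{6(1-\theta^2)}+\mathcal O\big((\theta-t)^3\big).
\end{equation}
The upper bounds on $R$ are witnessed by planar functions with the properties in Lemma \ref{lem:trap}.
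\end{theorem}

\begin{proof}
The lower bounds on $R$ follow from Theorem \ref{thm:conv}, whose proof also applies with the second value of $D$ in Proposition \ref{prop:drift}. For the upper bounds, let $t<\theta$. By Lemma \ref{lem:trap}, $R\le\|x^0\|$ whenever a run of a function \eqref{h} from $x^0$ crosses the line $x_1=1$. We exhibit two such runs.

\smallskip
\emph{Escape in one step.} Take $S=B$. Let $0<d\le\frac12$, $a=1-d$ and $M=\sqrt{1-a^2}$, and put
\[
p=(a,0)+\ell\,(a,\eta M),\qquad 0<\ell<2M^2 .
\]
The concave function $(a',M')\mapsto Q_{a',M'}(p)$ has gradient $\eta\ell(a,M)$ at $(a,M)$. This is an outward normal of $B$, so $(a,M)$ maximizes the function over $B$. Moreover, $Q_{a,M}(p)\ge\eta\ell(M^2-\ell/2)>0$. Thus $Q_{a,M}$ is active at $p$, and $p=P_th(x^0)$ for $x^0=p+t\nabla Q_{a,M}(p)$.

The value $\ell=d/a$ is less than $2M^2$. It gives $p_1=1$ and
\[
x^0=\big(1-t\eta d,\ M\,[\,t+\eta(1-t\eta)d/a\,]\big).
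\]
Every slightly larger $\ell$ gives $p_1>1$. Letting $\ell\downarrow d/a$ and $\eta\uparrow\theta$, we obtain
\begin{equation}\label{onestep}
R^2\le(1-t\theta d)^2+d(2-d)(t+y)^2,\qquad y:=\frac{\theta(1-t\theta)d}{1-d}.
\end{equation}
If $\varepsilon=\theta-t\downarrow0$ and $d=\mathcal O(\varepsilon)$, the right side equals
\[
1-2\theta\varepsilon d+3\theta^2(1-\theta^2)d^2+\mathcal O(\varepsilon^3).
\]
The choice $d=\varepsilon/(3\theta(1-\theta^2))$ completes the proof of \eqref{asym}.

For a uniform bound, note that \eqref{onestep} implies $1-R^2\ge2d\,(t\theta-(t+y)^2)$. Put $\omega=\sqrt{t/\theta}$ and choose
\[
y=\frac{\sqrt{t\theta}-t}2=\frac{\omega(\theta-t)}{2(1+\omega)},\qquad\text{that is,}\qquad d=\frac{y}{y+\theta(1-t\theta)} .
\]
We have $y\le\theta(1-t)/4$ and $1-t\le1-t\theta\le2(1-t)$, so $4y/(9\theta(1-t))\le d\le1/5$. Also, $t\theta-(t+y)^2=y(2t+3y)\ge\frac32y\theta\omega$. Therefore
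\[
1-R^2\ge\frac{\omega^3}{3(1+\omega)^2}\,\kappa .
\]
This proves that $R<1$ for every $t<\theta$. The coefficient increases with $\omega$ and exceeds $1/400$ when $t\ge\theta/18$.

\smallskip
\emph{Escape in many steps.} Let $t<\theta/18$ and $18t<\eta<\theta$. Take $S=B\cup\{(\frac23,2)\}$ and $Q=Q_{2/3,\,2}$. Put
\[
p=\Big(1,\frac\eta{18}\Big),\qquad v=\nabla Q(p)=\Big(-\frac\eta3,\ 2-\frac{\eta^2}{18}\Big),\qquad p(s)=p+\eta sv .
\]
If $x=p(s)$ with $0\le s\le\frac1{12}$, then $\frac23<x_1\le1$ and $\frac\eta{18}\le x_2<1$. Hence
\[
Q(x)\ge x_2-\frac\eta2x_2^2>\max\Big\{0,\ \max_{(a,M)\in B}Q_{a,M}(x)\Big\}.
\]
The last inequality is strict because $M=1$ forces $a=0\ne x_1$. So $h=Q$ near this segment.

Since $\nabla Q(p(s))=(1-\eta^2s)v$, we have $p(s_j)=P_th(p(s_{j+1}))$ as long as $s_j\le\frac1{12}$, where
\[
s_0=0,\qquad s_{j+1}=s_j+\frac t\eta(1-\eta^2s_j).
\]
These increments lie between $11t/(12\eta)$ and $1/18$, so some $s=s_N$ belongs to $[\frac1{36},\frac1{12}]$. The run from $p(s)$ reaches $p$ in $N$ steps. Moving $p$ slightly to the right and iterating $I+t\nabla Q$ from it, we find starting points arbitrarily close to $p(s)$ whose runs cross $x_1=1$. Thus
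\[
R^2\le\|p(s)\|^2\le\Big(1-\frac{\eta^2s}3\Big)^2+\eta^2\Big(\frac1{18}+2s\Big)^2\le1+\eta^2\Big(\frac1{324}-\frac{4s}9+\frac{37s^2}9\Big).
\]
The last bracket is convex in $s$. It equals $-71/11664$ at $s=\frac1{36}$ and $-7/1296$ at $s=\frac1{12}$, so it is less than $-1/200$. Letting $\eta\uparrow\theta$ gives $1-R^2\ge\theta^2/200\ge\kappa/200$, and \eqref{order} is proved.
\end{proof}

\begin{remark}
The constant in \eqref{minty} is optimal. A smaller one would exclude outward steps for some $t<\theta$, and the proof of Theorem \ref{thm:conv} would then give $R(\theta,t)=1$. The dimension of the counterexamples is also optimal. If $n=1$ and $A>0$ in Lemma \ref{lem:key}, then $wp=r^2-A>0$ and $|w|>1\ge|p|$, which forces $vp>0$, a contradiction. So on the line there are no outward steps and no threshold.
\end{remark}

Without weak convexity the radius does tend to zero with the step size, and it can be computed exactly.

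\begin{theorem}\label{thm:general}
Suppose that Assumption 1 holds and $0<\lambda\le\lambda_k\le\gamma$. If
\[
\|x^0-\bar x\|<\frac{2\lambda}{\lambda+\gamma}\,\delta,
\]
then every run of Algorithm 1 converges in the ball, and $\|x^k-\bar x\|$ is nonincreasing. For every $0<\lambda\le\gamma$, this radius is optimal, already for Lipschitz functions on $\R$.
\end{theorem}

\begin{proof}
Let $b=2t/(1+t)$, and note that $b\le2t_k/(1+t_k)$. By Lemmas \ref{lem:regular} and \ref{lem:general} and induction, $\|x^k\|$ is nonincreasing. Each step that is not regular lowers $\|x^k\|^2$ by at least $\frac13(b^2-\|x^0\|^2)>0$. So there are finitely many such steps, and Lemma \ref{lem:regular} applies.

For optimality, let $b\le\beta\le1$ and
\[
f(x)=\min\Big\{\frac2t|x|,\ \beta-\frac{\beta^2}2+\frac2t|x-\beta|\Big\}.
\]
For $|u|\le1$ we have $e(u)=\min\{u^2/2,\ u^2/2+\beta(1-u)\}=u^2/2$, so Assumption 1 holds. On the other hand,
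\[
e_tf(\beta)=\min\Big\{\frac{\beta^2}{2t},\ \beta-\frac{\beta^2}2\Big\}=\beta-\frac{\beta^2}2=f(\beta)>0 .
\]
Thus $x^k\equiv\beta$ is a run with step $t$. It is the only run from $\beta$ if $\beta>b$.
\end{proof}

We end with the complexity. The bounds below, and the functions that attain them, are those of the convex case \cite{GY,THG}, for which a potential-function proof is given in \cite{BT}. The new point is that the error caused by the boundary of the ball can be absorbed.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions 1 and 2 hold, $\gamma\le\lambda_k<1/\rho$, and $r_0:=\|x^0-\bar x\|\le\delta$. Put $\Lambda_N=\sum_{k<N}\lambda_k$. Then, for $N\ge1$,
\[
\|x^N-x^{N-1}\|\le\frac{\lambda_{N-1}\,r_0}{\Lambda_N},\qquad f(x^N)-f(\bar x)\le\frac{r_0^2}{4\Lambda_N},
\]
and each bound is attained. In particular, for a constant step size, the worst-case number of iterations needed to reach $\|x^N-x^{N-1}\|\le\epsilon$ from $B[\bar x,\delta]$ is exactly $\lceil\delta/\epsilon\rceil$.
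\end{theorem}

\begin{proof}
We may suppose that $r_0>0$ and shrink $\delta$ to $r_0$, so that $\|x^0\|=1$. The iterates lie in $B$ by Theorem \ref{thm:conv}. Since $t_k\ge1$, the point $u^k=x^{k+1}+v^k$ lies between $x^{k+1}$ and $x^k$, hence in $B$. Now \eqref{firm} gives $\|v^k\|\le1$. For $k\ge1$ it also gives $\ip{v^{k-1}-v^k}{v^k}\ge0$, so $\|v^k\|$ is nonincreasing.

For $y\in\R^n$ and $u\in B$, we have $f(y)+\frac12\|y-u\|^2\ge e(u)\ge e(u^k)+\ip{v^k}{u-u^k}$. Optimizing over $u$ yields
\begin{equation}\label{approx}
f(y)\ge f(x^{k+1})+\ip{v^k}{y-x^{k+1}}-\tfrac12\dist(y+v^k,B)^2 .
\end{equation}
With $y=0$, this shows that $G_k:=\ip{v^k}{x^{k+1}}-f(x^{k+1})\ge0$. Put $T_N=\sum_{k<N}t_k\ge1$. We claim that
\[
\Psi_N:=\|x^N\|^2+2T_Nf(x^N)+T_N^2\|v^{N-1}\|^2\le1 .
\]
First, $\Psi_1=1-2t_0G_0\le1$. Suppose that $\Psi_N\le1$, and let $V=\|v^N\|$ and $\Delta=\dist(x^N+v^N,B)$. By \eqref{approx},
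\begin{equation}\label{approxdesc}
f(x^N)\ge f(x^{N+1})+t_NV^2-\tfrac12\Delta^2 .
\end{equation}
Expanding $\|x^N\|^2=\|x^{N+1}+t_Nv^N\|^2$ and using $\|v^{N-1}\|\ge V$, we get
\[
\Psi_N\ge\Psi_{N+1}+2t_NG_N-T_N\Delta^2 .
\]
If $\Delta>0$, then \eqref{approxdesc}, $f(x^N)\ge0$ and $T_N\ge1$ give
\[
(1+\Delta)^2=\|x^N\|^2+2\big(G_N+f(x^{N+1})+t_NV^2\big)+V^2\le\Psi_N+2G_N+\Delta^2 .
\]
So $\Delta\le G_N$ in all cases. Also, $T_N\Delta\le T_NV\le\sqrt{\Psi_N}\le1$. Hence $T_N\Delta^2\le G_N$ and $\Psi_{N+1}\le\Psi_N$, which proves the claim.

The first bound follows from $T_N\|v^{N-1}\|\le1$. Since $f(x^N)\le\|v^{N-1}\|\|x^N\|$, we also have $4T_Nf(x^N)\le\Psi_N\le1$, which is the second. In the original variables, the bounds are attained on $\R$ by $f(x)=r_0|x|/\Lambda_N$ and $f(x)=r_0|x|/(2\Lambda_N)$, respectively. For a constant step size, the first of these functions makes $N$ steps of length $r_0/N$, which gives the last assertion.
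\end{proof}

\section{Conclusions}\label{s5}

For a $\rho$-weakly convex function whose envelope $e_\gamma f$ is convex on a ball around a stationary point, with $\gamma,\lambda<1/\rho$, the condition $\lambda>2\gamma$ inherited from operator theory can be relaxed to $\lambda\ge\rho\gamma^2$. It cannot be relaxed further if convergence is to hold from the whole ball. Smaller steps cost an outer shell, whose width we determined up to absolute constants. Without weak convexity, and for $\lambda\le\gamma$, the fraction of the radius that remains is exactly $2\lambda/(\lambda+\gamma)$.

Two questions are left open. We have no closed formula for $R(\theta,t)$ when $t<\theta$, and the constants in \eqref{order} have not been optimized. We also have not determined the exact worst-case complexity for step sizes below $\gamma$.

\end{document}
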